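# Does an integral curve ever reach a region? Minimax rates at KAM tori of divergence-free fields in ℝ³

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector field in $\mathbb R^3$ is observed with noise at $n$ random points. We ask whether its integral curve from a given point ever reaches a given region, with no bound on the time. Fix $\tau\ge1$ and an integer $s>20\tau+6$. For a $C^s$-ball of divergence-free fields we construct a confidence region for the entire curve, whose asymptotic coverage needs no assumption on the dynamics. If the curve fills a sufficiently smooth invariant torus with twist and with a Diophantine frequency of exponent $\tau$, the region has width of order $n^{-(s-\tau)/(2s+1)}$. For Gaussian noise this is the minimax rate over such fields, both for estimating the distance from the curve to a region and for testing that it is zero. We also obtain a limit law for the estimated distance at a nondegenerate nearest point, and show that the divergence constraint cannot be dropped from the null hypothesis.

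*Keywords and phrases:* integral curves, infinite time horizon, minimax rates, confidence regions, small divisors, KAM theory.

*AMS subject classifications:* Primary 62G08, 62G20; secondary 62G15, 37J40.

Fix a bounded convex open set $G\subset\mathbb R^3$ of unit volume and a point $a\in G$. The data are $n$ pairs $(X_i,V_i)$ with

$$V_i=v(X_i)+\zeta_i, \tag{1}$$

where $v$ is an unknown vector field and the $\zeta_i$ are measurement errors. Let $x_v$ solve

$$\dot x_v(t)=v(x_v(t)),\qquad x_v(0)=a, \tag{2}$$

and let $O_v$ be the closure of $\{x_v(t):t\ge0\}$. For a nonempty closed set $\Gamma$ we are interested in

$$D(v,\Gamma):=\inf_{t\ge0}d(x_v(t),\Gamma)=d(O_v,\Gamma),$$

where $d$ is Euclidean distance, and above all in whether $D(v,\Gamma)=0$.

Koltchinskii, Sakhanenko and Cai [8] studied model (1) in order to test whether a fiber seen in diffusion tensor imaging reaches a given part of the brain. For $C^2$ fields in $\mathbb R^d$ they estimated the curve on a fixed interval $[0,T]$ at the rate $n^{-2/(d+3)}$, which Sakhanenko [15] showed to be optimal. Koltchinskii and Sakhanenko [7], the starting point of this paper, proved limit laws for the distance from this finite piece of the curve to $\Gamma$. More recently, Chang, Hu and Mostajeran [1] obtained confidence tubes on manifolds, and Oh and Sakhanenko [13] obtained simultaneous contact tests.

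All these results concern a fixed $T$. A rejection therefore means only that the curve has not arrived by time $T$. The restriction is built into the method, since Gronwall's bound grows exponentially with $T$.

We remove the horizon for divergence-free fields. They describe magnetic field lines, steady incompressible flows, and bundles of fibers that neither begin nor end. Their flows preserve volume, so one cannot rely on contraction to damp the estimation errors.

We work under the following conditions.

(A1) The $X_i$ are i.i.d. uniform in $G$. The $\zeta_i$ are i.i.d., independent of the $X_i$, with mean zero, covariance matrix $\Sigma$ and $\mathbb E|\zeta_i|^4<\infty$.

(A2) A number $\tau\ge1$ and an integer $s>20\tau+6$ are fixed. The field belongs to the class $\mathcal V$ of $C^s$ fields with compact support in $G$ such that $\operatorname{div}v=0$ and $\|v\|_{C^s}\le L$.

(A3) The bandwidth is $h=n^{-1/(2s+1)}$. The kernel $\kappa$ is real and radial, and its Fourier transform $\hat\kappa$ is smooth, supported in the unit ball and equal to $1$ near the origin.

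By *Gaussian errors* we mean $\zeta_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular. The first result explains why the divergence constraint has to be part of the model.

**Theorem 1.** *Let $v\in\mathcal V$ and let $\Gamma\subset G$ have nonempty interior. Then $v$ is a $C^s$-limit of fields with compact support in $G$, not required to be divergence-free, whose curves from $a$ enter $\Gamma$.*

*Consequently, suppose the errors are Gaussian and a test has level $\alpha$ at all fields with compact support in $G$ and $C^s$-norm at most $L$ whose curves enter $\Gamma$. Then, for every $n$, its power is at most $\alpha$ at every $v\in\mathcal V$ with $\|v\|_{C^s}<L$.*

Within $\mathcal V$ the situation is different, because invariant tori survive small perturbations. Let $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$, let $\langle\cdot\rangle$ denote the mean over $\mathbb T^2$, and write $\partial_\omega=\omega_1\partial_1+\omega_2\partial_2$. A prime denotes the Jacobian matrix. For an immersion $K:\mathbb T^2\to\mathbb R^3$ put

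$$\nu=\partial_1K\times\partial_2K,\qquad N=\nu/(\nu\cdot\nu).$$

Let $m=\lfloor18\tau\rfloor+6$ and $B\ge1$. Denote by $\mathcal K$ the set of $v\in\mathcal V$ for which there exist $K$ and $\omega\in\mathbb R^2$ with the following properties.

(A4) $K(0)=a$, $v\circ K=\partial_\omega K$, $\|K\|_{C^m}\le B$, and $|K(\theta)-K(\vartheta)|\ge\operatorname{dist}(\theta,\vartheta)/B$ for all $\theta,\vartheta$.

(A5) $|k\cdot\omega|\ge|k|^{-\tau}/B$ for all $k\in\mathbb Z^2\setminus\{0\}$.

(A6) $|\det(\langle A\rangle,\omega)|\ge1/B$, where $A:\mathbb T^2\to\mathbb R^2$ is defined by $v'(K)N-\partial_\omega N=K'A$.

The left side of the last equation is always tangent to the torus; see (9) below. Condition (A6) is the usual twist condition: the direction of winding changes as one moves off the torus. For $v\in\mathcal K$ we have $x_v(t)=K(t\omega)$ and $O_v=K(\mathbb T^2)$. Neither $K$ nor $\omega$ is known to the statistician.

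These are the tori of Kolmogorov–Arnold–Moser (KAM) theory. For $\tau>1$ they fill most of the volume in smooth divergence-free flows close to an integrable flow with twist; see Moser [11] and Khesin, Kuksin and Peralta-Salas [6].

We use a divergence-free matrix kernel, a device familiar from interpolation theory [12]. Let $Q_h$ have Fourier transform $\hat\kappa(h\xi)(I-\xi\xi^*/|\xi|^2)$, and set

$$\hat V_n(x)=\frac1n\sum_{i=1}^nQ_h(x-X_i)V_i .$$

This field is divergence-free and bounded on $\mathbb R^3$, with all its derivatives. Let $\hat O_n$ be the closure of the union of its forward integral curves that start within distance $h^{s+1}$ of $a$. Put

$$\hat D_n(\Gamma)=d(\hat O_n,\Gamma),\qquad r_n=h^{s-\tau}=n^{-(s-\tau)/(2s+1)} .$$

The estimators $\hat O_n$ and $\hat D_n$ do not depend on $\tau$, $B$ or $L$. For $t>0$ define the confidence region

$$\hat S_n(t)=\begin{cases}\{x:d(x,\hat O_n)\le tr_n\}&\text{if }\ \inf_{\tilde v\in\mathcal K}\|\hat V_n-\tilde v\|_\infty\le h^{s-2},\\ \mathbb R^3&\text{otherwise.}\end{cases}$$

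The main result follows. In it, $d_H$ denotes Hausdorff distance.

**Theorem 2.** *Assume (A1–3). There is a constant $C$ such that, for every $t>0$,*

$$\limsup_{n\to\infty}\ \sup_{v\in\mathcal V}\ \mathbb P_v\{O_v\not\subset\hat S_n(t)\}\le Ct^{-4} \tag{3}$$

*and*

$$\limsup_{n\to\infty}\ \sup_{v\in\mathcal K}\ \mathbb P_v\big\{d_H(\hat O_n,O_v)>tr_n\ \text{ or }\ d_H(\hat S_n(t),O_v)>2tr_n\big\}\le Ct^{-4}. \tag{4}$$

*In particular, $\sup_\Gamma|\hat D_n(\Gamma)-D(v,\Gamma)|=O_{\mathbb P}(r_n)$ uniformly over $\mathcal K$.*

The supremum in (3) is over all of $\mathcal V$. It includes fields that cannot be told apart from $\mathcal K$ but whose curves lie on no invariant torus.

To describe the error, fix $v\in\mathcal K$ together with its $K$ and $\omega$. A divergence-free field $w$ has flux density $g_w=\nu\cdot(w\circ K)$ through the torus, and $\langle g_w\rangle=0$. Let $u_w$ solve $\partial_\omega u_w=g_w$ with $u_w(0)=0$, that is,

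$$u_w(\theta)=\sum_{k\ne0}\frac{\hat g_w(k)}{i\,k\cdot\omega}\,(e^{ik\cdot\theta}-1). \tag{5}$$

Write $\varphi=d(\cdot,\Gamma)$, and let $\mathcal M\subset\mathbb T^2$ be the set of minimizers of $\varphi\circ K$. The next result is an infinite-horizon counterpart of the first part of Theorem 2 in [7].

**Theorem 3.** *Assume (A1–3), and let $v\in\mathcal K$ with $D=D(v,\Gamma)>0$. Suppose that $\varphi$ is $C^2$ near $K(\mathcal M)$ and that $\varphi(K(\theta))\ge D+c\operatorname{dist}(\theta,\mathcal M)^2$ for some $c>0$ and all $\theta$. Then, with $\beta=\nabla\varphi(K)\cdot N$,*

$$\hat D_n(\Gamma)-D=\min_{\theta\in\mathcal M}\beta(\theta)\,u_{\hat V_n-v}(\theta)+o_{\mathbb P}(n^{-1/2}).$$

*Suppose also that $\mathcal M=\{\theta_*\}$ with $\theta_*\neq0$, and that $\Sigma$ is nonsingular. Let $b_n$ and $\sigma_n^2$ be the mean and variance of $\beta(\theta_*)u_{\hat V_n-v}(\theta_*)$. Then $|b_n|+\sigma_n=O(r_n)$ and*

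$$\sigma_n^{-1}\big(\hat D_n(\Gamma)-D-b_n\big)\to^d\mathcal N(0,1).$$

Here are three uses of these theorems.

- Declare that the curve never reaches $\Gamma$ when $\hat S_n(t)\cap\Gamma=\emptyset$, where $Ct^{-4}=\alpha$. Uniformly over $\mathcal V$, the asymptotic probability of a false declaration is at most $\alpha$, simultaneously for all $\Gamma$. The asymptotic power is at least $1-\alpha$ at fields $v\in\mathcal K$ with $D(v,\Gamma)>2tr_n$.

- The number $d(\hat S_n(t),\Gamma)$ is a lower confidence bound for the clearance that the curve keeps from $\Gamma$ for all time. On $\mathcal K$ it is within $2tr_n$ of the truth with asymptotic probability at least $1-Ct^{-4}$.

- Let $\Gamma$ be a point or a closed ball disjoint from the torus. The geometric conditions of Theorem 3 hold if the nearest point $K(\theta_*)$ is unique, differs from $a$, and is a nondegenerate minimum. If the curve passes through it at a finite time $t_*$, then $u_w(\theta_*)=\int_0^{t_*}\nu(t\omega)\cdot w(x_v(t))\,dt$, a line integral as in the finite-horizon theory. Otherwise the infimum is never attained and the series (5) takes the place of this integral.

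The rate $r_n$ cannot be improved, even by someone who knows that $v\in\mathcal K$. Moreover, small divisors limit the accuracy at each individual field. Below, $\mathrm{TV}(v,\tilde v)$ is the total variation distance between the two laws of the sample.

**Theorem 4.** *Assume (A1–2) with Gaussian errors, and let $\alpha\in(0,1)$.*

*(i) Let $\Gamma\subset G$ be a closed ball with $a\notin\Gamma$, and let $L$ and $B$ be large enough. There is $c>0$ such that for all large $n$ there exist $v_0,v_1\in\mathcal K$ for which $D(v_0,\Gamma)=cr_n$, the curve of $v_1$ enters $\Gamma$, and $\mathrm{TV}(v_0,v_1)\le\alpha$. Hence the two error probabilities of any test between them add up to at least $1-\alpha$. Also, at one of the two fields, any estimator of $D(v,\Gamma)$ errs by at least $cr_n/2$ with probability at least $(1-\alpha)/2$.*

*(ii) Let $v\in\mathcal K$ with $\|v\|_{C^s}<L$. There is $c>0$ such that the following holds for every $k\in\mathbb Z^2$ with $|k|$ large and $|k\cdot\omega|\le1$. There exists $\tilde v\in\mathcal V$ whose curve gets to distance at least $c|k|^{-s}/|k\cdot\omega|$ from $O_v$, while $\mathrm{TV}(v,\tilde v)\le\alpha$ for all $n\le|k|^{2s+1}$.*

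By Dirichlet's theorem, for each $R\ge1$ there is $k$ with $0<|k|\le R$ and $|k\cdot\omega|\le C/R$. So at every field covered by (ii), a confidence region valid over $\mathcal V$ must have width of order at least $n^{-(s-1)/(2s+1)}$ along a subsequence. If $\tau=1$, then (A5) forces $|k|\asymp R$. In that case Theorem 2 is sharp at each such field, for all large $n$.

For comparison, the bias–variance balance on a finite horizon gives $n^{-s/(2s+2)}$, and the value of $v$ at a point is estimated at the rate $n^{-s/(2s+3)}$. The rate $r_n$ is slower than both. It is faster than $n^{-(s-\tau)/(2s+3)}$, which is the best one could get from a stability bound in terms of $\|\hat V_n-v\|_{C^\tau}$.

The closest earlier use of KAM theory in statistics that I know of is by Chen, Matsubara and Yaguchi [2]. They combine a generalization bound with a KAM theorem to show that a network trained on an integrable Hamiltonian system has invariant tori with high probability. They do not locate the true curve or prove lower bounds. Li and Giessing [9] study time-uniform inference for gradient flows of empirical risks. Diophantine approximation enters minimax rates in the linear problem of boxcar deconvolution studied by Johnstone and Raimondo [5].

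I do not claim that the condition $s>20\tau+6$ is necessary. The constant in Theorem 2 is not made explicit, and the computation of $\hat S_n(t)$ is not addressed.

In the proofs, $C$ and $c$ denote positive constants depending only on the fixed parameters. For Gaussian errors, Pinsker's inequality gives

$$\mathrm{TV}(v,\tilde v)\le C\sqrt n\,\|v-\tilde v\|_{2}. \tag{6}$$

*Proof of Theorem 1.* Take an open ball $\Gamma_0$ whose closure lies in the interior of $\Gamma$. Take a smooth connected open set $G_0$, with closure in $G$, that contains $a$, $\Gamma_0$ and the support of $v$. Choose $f\in C_c^\infty(\Gamma_0)$ with $\int f=\operatorname{vol}(G_0)$. Solve $\Delta\phi=1-f$ in $G_0$ with zero normal derivative, and extend $\nabla\phi$ to a smooth field $w$ with compact support in $G$.

For $\varepsilon>0$ the field $v+\varepsilon w$ is tangent to $\partial G_0$, so its flow preserves $G_0$. Its divergence equals $\varepsilon$ on $G_0\setminus\Gamma_0$. Let $Z$ be the set of points of $G_0$ whose forward curves avoid $\Gamma_0$. At time $t$ the image of $Z$ has volume $e^{\varepsilon t}\operatorname{vol}(Z)\le1$. Thus $\operatorname{vol}(Z)=0$.

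We can therefore choose $b_\varepsilon\in G_0\setminus Z$ with $|b_\varepsilon-a|\le\varepsilon$. The fields $(v+\varepsilon w)(\cdot+b_\varepsilon-a)$ converge to $v$ in $C^s$ as $\varepsilon\to0$. For small $\varepsilon$ they are supported in $G$ and their curves from $a$ enter $\Gamma$. The assertion about tests follows from (6). □

The other proofs rest on three lemmas. Put

$$\lambda=2\tau,\qquad \ell=\lceil16\tau\rceil,\qquad p=\lfloor2\tau\rfloor+3 .$$

By (A2),

$$p>2\tau+2,\qquad \ell\ge8\lambda,\qquad \ell+p+2\le m<s-2\tau,\qquad 3p+9\le s. \tag{7}$$

Let $S_\rho$ be convolution with $\kappa_\rho=\rho^{-3}\kappa(\cdot/\rho)$. For functions on $\mathbb T^2$ we use the same notation with a two-dimensional kernel of the same kind. The function $S_\rho g$ is entire. For real $x$, complex $y$ with $|y|\le R\rho$, and $j\ge1$,

$$\Big|S_\rho g(x+y)-\sum_{i<j}\frac{g^{(i)}(x)(y,\dots,y)}{i!}\Big|\le C_{j,R}\|g\|_{C^j}\rho^j. \tag{8}$$

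Indeed, $S_\rho g(x+y)=\int\kappa(y/\rho-z)g(x+\rho z)\,dz$. The kernel here decays rapidly, uniformly in $y$, and reproduces polynomials, so Taylor's formula gives (8). In particular, $\|S_\rho g-g\|_{C^i}\le C\rho^{j-i}\|g\|_{C^j}$ for $i\le j$.

We next linearize the invariance equation. The method is that of de la Llave, González, Jorba and Villanueva [10]; see Fox and Meiss [3] for its volume-preserving form.

Let $f$ be divergence-free on $\mathbb R^3$ and let $K$ be any immersion. Call $E=f\circ K-\partial_\omega K$ the *error* of $(f,K,\omega)$. The matrix $M=[\partial_1K,\partial_2K,N]$ has determinant $1$, and the last row of $M^{-1}$ is $\nu^*$. Put

$$\Lambda=M^{-1}\big(f'(K)M-\partial_\omega M\big),\qquad A=(\Lambda_{13},\Lambda_{23})^* .$$

The first two columns of $\Lambda$ form $M^{-1}E'$, and $\operatorname{tr}\Lambda=(\operatorname{div}f)(K)-\partial_\omega\log\det M=0$. Therefore

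$$\Lambda=\begin{pmatrix}0&A\\0&0\end{pmatrix}+O(|E'|). \tag{9}$$

When $E=0$, this $A$ is the one in (A6).

Let $w$ also be divergence-free, and write $M^{-1}(E+w\circ K)=(g_\parallel,g_\perp)\in\mathbb R^2\times\mathbb R$. Then $g_\perp=\nu\cdot(f+w)\circ K$ has mean zero by Stokes' theorem. For Diophantine $\omega$ and sufficiently smooth data we can thus solve, in this order,

$$\partial_\omega u=g_\perp,\qquad \mu=\langle g_\parallel+Au\rangle,\qquad \partial_\omega z=g_\parallel+Au-\mu,\quad\langle z\rangle=0 . \tag{10}$$

A constant $c$ may be added to $u$, which adds $c\langle A\rangle$ to $\mu$. Let $U=(z,u)$. The part of the error of $(f+w,K+MU,\omega+\mu)$ that is of first order is

$$M\big[(g_\parallel,g_\perp)+\Lambda U-\partial_\omega U-(\mu,0)\big].$$

By (9), (10) and Taylor's formula, the whole error is at most

$$C\big(|E'||U|+|\mu||(MU)'|+|U|^2+\|w'\|_\infty|U|\big), \tag{11}$$

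where $C$ depends on bounds for $M$, $M^{-1}$ and $f''$. For analytic data the computation also holds at complex $\theta$.

The first lemma is a KAM theorem of a standard kind, and its proof uses the analytic smoothing of Moser and Zehnder [17]; see also [4, 16]. We give the proof because we need this precise form.

**Lemma 1.** *For every $B_1\ge1$ there are $e_0,C>0$ with the following property. Suppose $f$ is divergence-free,*

$$\|f\|_{C^\ell},\ \|K\|_{C^{\ell+1}},\ |\omega|\le B_1,\qquad |\nu|,\ |\det(\langle A\rangle,\omega)|,\ \inf_{k\ne0}|k|^\lambda|k\cdot\omega|\ge1/B_1,$$

*and $\|E\|_\infty\le e$ with $0<e\le e_0$. Then there are a $C^1$ map $K_\infty$ and a positive multiple $\omega_\infty$ of $\omega$ such that $f\circ K_\infty=\partial_{\omega_\infty}K_\infty$ and*

$$\|K_\infty-K\|_{C^i}\le Ce^{1-(2\lambda+i)/\ell},\qquad i=0,1.$$

*Proof.* Let $\|\cdot\|_\rho$ be the supremum over the strip $|\operatorname{Im}\theta_1|,|\operatorname{Im}\theta_2|<\rho\le1$. We use Rüssmann's estimate [14]: if $|k\cdot\omega|\ge\gamma|k|^{-\lambda}$ for $k\neq0$, and $g$ is analytic with mean zero, then the mean-zero solution of $\partial_\omega u=g$ satisfies

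$$\|u\|_{\rho-\delta}\le C_\lambda\gamma^{-1}\delta^{-\lambda}\|g\|_\rho,\qquad 0<\delta<\rho .$$

Put $\rho_j=2^{-j}e^{1/\ell}$, $f_j=S_{\rho_j}f$, $K_0=S_{\rho_0}K$ and $\omega_0=\omega$. Each $f_j$ is divergence-free. We construct real-analytic maps $K_j$, and multiples $\omega_j$ of $\omega$ by factors in $[1/2,2]$, such that:

1. the error $E_j$ of $(f_j,K_j,\omega_j)$ satisfies $\|E_j\|_{\rho_j}\le C_0\rho_j^\ell$;
2. $\|K_j'\|_{\rho_j},\|K_j''\|_{\rho_j}\le C_1$;
3. $|\nu_j\cdot\nu_j|\ge(2B_1)^{-2}$ on the same strip, and $|\det(\langle A_j\rangle,\omega_j)|\ge1/(2B_1)$.

For $j=0$, properties 2 and 3 follow from (8) if $e_0$ is small. We take $C_1$ to be one more than the bound this gives. For property 1, note that $\|E\|_{C^\ell}\le C$ and $\|E\|_\infty\le\rho_0^\ell$, so interpolation gives $\|E\|_{C^i}\le C\rho_0^{\ell-i}$. Apply (8) to $f$, $K$ and $\partial_\omega K$ and compose the Taylor polynomials. It follows that on the strip, $E_0(\theta+iy)$ differs by $O(\rho_0^\ell)$ from the Taylor polynomial of $E$ at $\theta$ of degree $\ell-1$, evaluated at $iy$. That polynomial is itself $O(\rho_0^\ell)$.

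Given step $j$, solve (10) with $w=0$. By property 3 we can choose the free constant so that $\mu$ is parallel to $\omega$. Two applications of Rüssmann's estimate give

$$|\mu|+\|u\|_{7\rho_j/8}\le C\rho_j^{\ell-\lambda},\qquad\|z\|_{3\rho_j/4}\le C\rho_j^{\ell-2\lambda}.$$

Set $K_{j+1}=K_j+M_jU$ and $\omega_{j+1}=\omega_j+\mu$. By Cauchy's estimates,

$$\|(K_{j+1}-K_j)^{(i)}\|_{\rho_{j+1}}\le C\rho_j^{\ell-2\lambda-i},\qquad i=0,1,2. \tag{12}$$

These bounds, and those on $\mu$, have sums over $j$ that tend to zero with $e_0$. Since $A_j$ is a smooth function of $K_j'$, $K_j''$, $\omega_j$ and $f_j'(K_j)$, properties 2 and 3 and the condition on $\omega_j$ persist for small $e_0$.

The values of $K_j$ and $K_{j+1}$ on the new strip have imaginary parts at most $R\rho_j$, where $R$ depends only on $C_1$. In that region (8) shows that $f_j''$ is bounded and that $|f_{j+1}-f_j|\le C_2\rho_j^\ell$, with $C_2$ independent of $C_0$. So (11) yields

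$$\|E_{j+1}\|_{\rho_{j+1}}\le C\rho_j^{2\ell-4\lambda}+C_2\rho_j^\ell .$$

Since $\ell>4\lambda$, property 1 persists if we first take $C_0\ge2^{\ell+1}C_2$ and then $e_0$ small. By (12), $K_j$ converges in $C^1(\mathbb T^2)$, and the limit has the stated properties. □

Persistence of one torus is not enough for our purpose, because the perturbed torus need not pass through $a$. The next lemma traps the perturbed curve between two tori whose separation is much smaller than the statistical error. For $v\in\mathcal K$ define the surface

$$\mathcal T_w=\{K(\theta)+u_w(\theta)N(\theta):\theta\in\mathbb T^2\}.$$

In this lemma $h$ is an arbitrary small positive number.

**Lemma 2.** *For every $L_1\ge1$ there are $h_0,C>0$ with the following property. Let $v\in\mathcal K$ and $h\le h_0$, and let $w$ be divergence-free on $\mathbb R^3$ with*

$$\|w\|_{C^j}\le L_1h^{s-2-j},\qquad0\le j\le s-2. \tag{13}$$

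*(a) Every integral curve of $v+w$ that starts within $h^{s+1}$ of $a$ stays within $Ch^{s+1}$ of $\mathcal T_w$ for all time.*

*(b) For one of these curves, the closure of its forward part is within Hausdorff distance $h^{s+1}$ of $\mathcal T_w$.*

*Proof.* Put $\varepsilon=L_1h^{s-2-p}$ and $\eta=\varepsilon^{3/2}$. By (7), $\eta\le Ch^{s+3/2}$.

*Step 1: approximate tori.* Solve (10) for $f=v$ and $E=0$, taking $u=u_w+c$ with $|c|\le\varepsilon$. By (A5), $\partial_\omega^{-1}$ maps mean-zero functions in the Sobolev space $H^{t+\tau}(\mathbb T^2)$ boundedly into $H^t$. Also $H^t\subset C^j$ for $t>j+1$, and $A$ is bounded in $C^{m-2}$. The data $M^{-1}w\circ K$ are $O(\varepsilon)$ in $C^p$ and $O(1)$ in $C^{\ell+p}$. Using (7), we get

$$\|u_w\|_{C^1}+\|U\|_{C^1}+|\mu|\le C\varepsilon,\qquad\|U\|_{C^{\ell+1}}\le C. \tag{14}$$

Put $K_c=K+MU$ and $\omega_c=\omega+\mu=\omega+\mu_0+c\langle A\rangle$, where $\mu_0$ does not depend on $c$. By (11), the error of $(v+w,K_c,\omega_c)$ is at most $C\varepsilon^2$. By interpolation, $K_c\to K$ in $C^2$ as $h\to0$, uniformly. So all the hypotheses of Lemma 1 hold with a fixed $B_1$, except possibly the Diophantine condition.

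*Step 2: good frequencies.* We claim that, for a fixed small $\gamma>0$, every interval $J\subset[-\varepsilon,\varepsilon]$ of length $\eta$ contains a number $c$ such that

$$|k\cdot\omega_c|\ge\gamma|k|^{-\lambda}\quad\text{for all }k\ne0. \tag{15}$$

It suffices to consider $k$ with coprime coordinates. Let $R_0=c_1\varepsilon^{-1/(1+\tau)}$ with $c_1$ small. If $|k|\le R_0$, then

$$|k\cdot\omega_c|\ge|k|^{-\tau}/B-C\varepsilon|k|\ge|k|^{-\tau}/(2B),$$

so these $k$ satisfy (15) when $\gamma\le1/(2B)$.

Now let $R\le|k|<2R$, where $R=2^iR_0$. Failure of (15) means that $\omega_c$ makes an angle at most $C\gamma R^{-1-\lambda}$ with the line orthogonal to $k$. Distinct lines of this kind make angles of at least $(2R)^{-2}$ with each other. The polar angle of $\omega_c$ has derivative $\det(\omega_c,\langle A\rangle)/|\omega_c|^2$ in $c$, which is bounded and, by (A6), bounded away from zero.

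Hence at most $C(\eta R^2+1)$ lines matter on $J$, and each excludes a set of measure at most $C\gamma R^{-1-\lambda}$. The total excluded measure is at most

$$C\gamma\sum_R(\eta R^2+1)R^{-1-\lambda}\le C\gamma\big(\eta+\varepsilon^{(1+2\tau)/(1+\tau)}\big)\le C\gamma\eta,$$

because $(1+2\tau)/(1+\tau)\ge3/2$. This is less than $\eta$ for small $\gamma$, which proves the claim.

For each $c$ satisfying (15), Lemma 1 gives an invariant torus $K_{c,\infty}$ of $v+w$ in which every forward curve is dense. It is $C^1$-close to $K$, and since $\ell\ge8\lambda$,

$$\|K_{c,\infty}-K_c\|_\infty\le C\varepsilon^{2(1-2\lambda/\ell)}\le C\eta .$$

*Step 3: trapping.* By (A4), the map $(\theta,y)\mapsto K(\theta)+yN(\theta)$ is a diffeomorphism for $|y|<y_0$, with a uniform $y_0$ and uniform bounds. Its differential at $y=0$ is $M$. Denote its inverse by $(\Theta,Y)$, and put $F=Y-u_w\circ\Theta$. Then $F$ has bounded gradient, $F(a)=0$, and $d(x,\mathcal T_w)\le C|F(x)|$.

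We have $(\Theta,Y)\circ K_{c,\infty}=(\theta+z,\,u_w+c)+O(\eta)$. With (14) this gives

$$F\circ K_{c,\infty}=c+O(\eta).$$

The map $\Theta\circ K_{c,\infty}$ is $C^1$-close to the identity, so it is a diffeomorphism. Thus each of our invariant tori is a graph over the whole of $\mathbb T^2$ in the coordinates $(\theta,y)$.

On the ball $|x-a|\le h^{s+1}$ we have $|F|\le C_3h^{s+1}$. Use Step 2 to choose two values of $c$ within $\eta$ of $\pm(C_3+1)h^{s+1}$. Since $\eta=o(h^{s+1})$, the corresponding tori bound a shell that contains the ball. By uniqueness of solutions, no curve crosses either torus. On the shell $|F|\le Ch^{s+1}$, which proves (a).

For (b), choose $c\in[0,\eta]$ satisfying (15), and start the curve at the point of the corresponding graph above $\theta=0$. This point is within $C\eta$ of $a$, and the graph is within Hausdorff distance $C\eta$ of $\mathcal T_w$. □

It remains to bound the linear term. Summing the absolute values of the terms of (5) would cost a logarithm. We avoid this by using the fact that sums of two nearly resonant frequencies are again nearly resonant, and hence few in number.

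**Lemma 3.** *Assume (A1–3) and let $\Omega_n=\{\|\hat V_n-v\|_\infty\le h^{s-2}\}$. Uniformly in $v\in\mathcal V$ we have $\mathbb P_v(\Omega_n^c)\le Ch$, and on $\Omega_n$ the field $\hat V_n-v$ satisfies (13) with a fixed $L_1$. Moreover, if (5) is formed with the torus of any nonrandom member of $\mathcal K$, not necessarily $v$, then*

$$\mathbb E_v\|u_{\hat V_n-v}\|_\infty^4\le Cr_n^4. \tag{16}$$

*Proof.* Convolution with $Q_h$ equals $S_h\Pi$, where $\Pi$ is the orthogonal projection of $L^2(\mathbb R^3)$ onto divergence-free fields. Hence $\mathbb E\hat V_n=S_hv$, and $\|S_hv-v\|_{C^j}\le Ch^{s-j}$ for $j\le s$. For a vector function $\Phi$, expansion of the fourth moment gives

$$\mathbb E\Big|\frac1n\sum_i\big(\Phi(X_i)\cdot V_i-\mathbb E\,\Phi(X_i)\cdot V_i\big)\Big|^4\le\frac C{n^2}\Big(\int_G|\Phi|^2\Big)^2+\frac C{n^3}\int_G|\Phi|^4. \tag{17}$$

Let $Z=\hat V_n-S_hv$. We have $\|Q_h\|_2^2\le Ch^{-3}$ and $\|Q_h\|_4^4\le Ch^{-9}$. Apply (17) to the coordinates of $Z(x)$ and integrate over $x\in\mathbb R^3$. Since $nh^3\ge1$, this gives $\mathbb E\|Z\|_4^4\le Cn^{-2}h^{-6}$.

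The spectrum of $Z$ lies in the ball $|\xi|\le1/h$. By the Nikolskii and Bernstein inequalities,

$$\mathbb E\|Z\|_\infty^4\le Ch^{-3}\,\mathbb E\|Z\|_4^4\le Ch^{4s-7},\qquad\|Z\|_{C^j}\le Ch^{-j}\|Z\|_\infty .$$

The first two assertions follow, using Markov's inequality.

Now write $g=g_{\hat V_n-v}$. We claim that every trigonometric polynomial $\phi$ with spectrum in $R\le|k|<2R$ satisfies

$$\big(\mathbb E|\langle g\phi\rangle|^4\big)^{1/4}\le Ca_R\|\phi\|_2,\qquad a_R:=h^s\min\{1,(Rh)^{-p}\}. \tag{18}$$

For the bias this follows from $\|g_{S_hv-v}\|_{H^j}\le Ch^{s-j}$ with $j=0$ and $j=p$.

The random part is the sum in (17) with $\Phi(x)=\langle\phi\,Q_h(K-x)\nu\rangle$. This function has spectrum in $|\xi|\le1/h$, so $\|\Phi\|_4^4\le Ch^{-3}\|\Phi\|_2^4$. The right side of (17) is therefore at most $Cn^{-2}\|\Phi\|_2^4$.

We bound $\|\Phi\|_2$ by duality. By (A4), the set $\{\theta:|K(\theta)-x|\le r\}$ has measure at most $Cr^2$. Hence $\sup_x\langle|\kappa_h(K-x)|\rangle\le C/h$. Together with $|S_hf|^2\le C|\kappa_h|*|f|^2$, this gives $\|(S_hf)\circ K\|_2\le Ch^{-1/2}\|f\|_2$. The same argument for the derivatives of $\kappa$ gives

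$$\|\nu\cdot(S_hf)\circ K\|_{H^j}\le Ch^{-j-1/2}\|f\|_2,\qquad j\le p .$$

Since $\int\Phi\cdot f=\langle\phi\,\nu\cdot(S_h\Pi f)\circ K\rangle$, we conclude that

$$\|\Phi\|_2\le Ch^{-1/2}\min\{1,(Rh)^{-p}\}\|\phi\|_2 .$$

As $(nh)^{-1/2}=h^s$, this proves (18).

For $R=1,2,4,\dots$ put $\delta_R=(2R)^{-\tau}/B$. By (A5), the sets

$$\mathcal B_{R,j}=\{k:R\le|k|<2R,\ \ 2^j\delta_R\le|k\cdot\omega|<2^{j+1}\delta_R\},\qquad j\ge0,$$

partition $\mathbb Z^2\setminus\{0\}$. By (A5) again, the numbers $k\cdot\omega$ with $|k|\le4R$ are at least $(8R)^{-\tau}/B$ apart. Therefore both $\mathcal B_{R,j}$ and the sumset $\mathcal B_{R,j}+\mathcal B_{R,j}$ have at most $C2^j$ elements.

Let

$$P(\theta)=\sum_{k\in\mathcal B_{R,j}}\frac{\hat g(k)}{i\,k\cdot\omega}\,e^{ik\cdot\theta}.$$

For each $\theta$ we have $P(\theta)=\langle g\phi\rangle$ for a polynomial $\phi$ with $\|\phi\|_2\le CR^\tau2^{-j/2}$. The spectrum of $P^2$ lies in the sumset, so the Cauchy–Schwarz inequality gives $\|P\|_\infty^4\le C2^j\|P\|_4^4$. By (18),

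$$\big(\mathbb E\|P\|_\infty^4\big)^{1/4}\le Ca_RR^\tau2^{-j/4}.$$

Sum over $j$ and $R$. Since $0<\tau<p$, we have $\sum_Ra_RR^\tau\le Ch^{s-\tau}$. Subtracting the value at $\theta=0$ at most doubles the supremum, and (16) follows. □

*Proof of Theorem 2.* Let $v\in\mathcal K$ and $w=\hat V_n-v$. On $\Omega_n$, Lemma 2 gives

$$d_H(\hat O_n,\mathcal T_w)\le Ch^{s+1}. \tag{19}$$

Also $d_H(\mathcal T_w,O_v)\le C\|u_w\|_\infty$, and on $\Omega_n$ the first case in the definition of $\hat S_n(t)$ applies. Since $h^{s+1}=o(r_n)$, (4) follows from (16) and Markov's inequality.

Now let $v\in\mathcal V$ be arbitrary. If its uniform distance from $\mathcal K$ exceeds $2h^{s-2}$, then $\hat S_n(t)=\mathbb R^3$ on $\Omega_n$.

Otherwise fix a nonrandom $\tilde v\in\mathcal K$ with $\|v-\tilde v\|_\infty\le3h^{s-2}$, and form $u_w$ and $\mathcal T_w$ with the torus of $\tilde v$. By interpolation between $C^0$ and $C^{s-2}$, the field $w_1=v-\tilde v$ satisfies (13) with a fixed $L_1$. On $\Omega_n$ so does $w_2=\hat V_n-\tilde v$.

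By Lemma 2(a), every point of $O_v$ is within $Ch^{s+1}$ of $\mathcal T_{w_1}$. By Lemma 2(b), every point of $\mathcal T_{w_2}$ is within $h^{s+1}$ of $\hat O_n$. Each of these two surfaces may be much farther than $r_n$ from the torus of $\tilde v$. But $u_w$ is linear in $w$, so

$$d_H(\mathcal T_{w_1},\mathcal T_{w_2})\le C\|u_{w_2}-u_{w_1}\|_\infty=C\|u_{\hat V_n-v}\|_\infty .$$

Thus, on $\Omega_n$,

$$\sup_{x\in O_v}d(x,\hat O_n)\le C\|u_{\hat V_n-v}\|_\infty+Ch^{s+1}.$$

Now (3) follows from (16). □

*Proof of Theorem 3.* Work on $\Omega_n$ and write $u=u_{\hat V_n-v}$. By (14), $\|u\|_{C^1}\le C\varepsilon$, where $\varepsilon^2=O(h^{s+1})$. By (19),

$$\hat D_n(\Gamma)=\min_\theta\varphi\big(K(\theta)+u(\theta)N(\theta)\big)+O(h^{s+1}).$$

For large $n$ this minimum is attained in a small fixed neighborhood of $\mathcal M$, where

$$\varphi(K+uN)=\varphi(K)+\beta u+O(\varepsilon^2).$$

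Taking $\theta\in\mathcal M$ shows that the minimum is at most $D+\min_{\mathcal M}\beta u+C\varepsilon^2$. Conversely, let $\vartheta\in\mathcal M$ be nearest to $\theta$, at distance $r$. Then the value at $\theta$ is at least

$$D+\beta(\vartheta)u(\vartheta)+cr^2-C\varepsilon r-C\varepsilon^2\ \ge\ D+\min_{\mathcal M}\beta u-C'\varepsilon^2 .$$

Since $h^{s+1}=o(n^{-1/2})$, the expansion follows.

Suppose now that $\mathcal M=\{\theta_*\}$. The gradient of $\varphi$ at $K(\theta_*)$ is a unit normal to the torus, so $\beta(\theta_*)\ne0$. The functional $w\mapsto u_w(\theta_*)$ is linear and bounded in the $C^p$ norm. Therefore

$$u_{\hat V_n}(\theta_*)=\frac1n\sum_i\Phi_n(X_i)\cdot V_i,\qquad\|\Phi_n\|_\infty\le C\|Q_h\|_{C^p}\le Ch^{-3-p}.$$

We need a lower bound for the variance. Choose a smooth function $u_0$ on $\mathbb T^2$ with $u_0(0)=0$ and $u_0(\theta_*)=1$. Let $\chi$ be a smooth function that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For a small fixed $y_1$ put

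$$w=\operatorname{curl}\big(\chi(Y/y_1)\,u_0(\Theta)\,(\omega_1\nabla\Theta_2-\omega_2\nabla\Theta_1)\big).$$

This field is $C^{m-3}$, divergence-free and supported in $G$. Pulling the potential back to the torus gives $g_w=\partial_\omega u_0$, so $u_w=u_0$. Hence $\int_G\Phi_n\cdot w=u_{S_hw}(\theta_*)\to1$, and so $\int_G|\Phi_n|^2\ge c$.

As $\Sigma$ is nonsingular, $n\sigma_n^2\ge c\int_G|\Phi_n|^2\ge c'$. The remainder in the expansion is thus $o_{\mathbb P}(\sigma_n)$. The Lyapunov ratio of order four is at most

$$\frac{C\|\Phi_n\|_\infty^2}{n\int_G|\Phi_n|^2}\le Ch^{2s-5-2p}\to0,$$

which gives the normal limit. The bound on $|b_n|+\sigma_n$ follows from (16). □

*Proof of Theorem 4.* We keep the cutoff $\chi$ from the previous proof.

(i) We construct a torus that nearly touches $\Gamma$, a frequency with a near resonance of order $1/h$, and a perturbation that excites it.

*The torus.* Let $\theta_*=(\pi/2,0)$. For small $t\ge0$ take a smooth embedding $K^t:\mathbb T^2\to G$ with

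$$K^t(0)=a,\qquad d(K^t(\mathbb T^2),\Gamma)=d(K^t(\theta_*),\Gamma)=t,$$

whose normal line at $K^t(\theta_*)$ passes through the center of $\Gamma$. Thin affine images of one suitably parametrized torus, stretched along the segment from $a$ towards that center, have these properties. All bounds below are uniform in $t$.

Let $J(\theta,r)$ be the Jacobian determinant of $K^t(\theta)+rN(\theta)$, so that $J(\theta,0)=1$. Replace $r$ by $y=\int_0^rJ(\theta,r')\,dr'$. Then $(\theta,y)$ are volume-preserving coordinates on a neighborhood $|y|<2y_0$ of the torus, contained in $G$. For any smooth $H$ with compact support in this neighborhood, the equations

$$\dot\theta_1=\partial_yH,\qquad\dot\theta_2=\chi(y/y_0),\qquad\dot y=-\partial_{\theta_1}H \tag{20}$$

define a divergence-free field, which we extend by zero. Let $v_0$ correspond to

$$H_0=\chi(y/y_0)(\omega_1y+y^2/2).$$

It has the invariant torus $y=0$, with $\omega=(\omega_1,1)$ and $A=(1,0)^*$.

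*The frequency.* Choose an odd Fibonacci number $q\in[1/h,3/h]$. Let $\omega_1\in(0,1)$ have all its partial quotients equal to $1$, except that the one following the convergent with denominator $q$ equals $\lceil q^{\tau-1}\rceil$. The denominators of its convergents satisfy $q_{i+1}\le3q_i^\tau$, and the one after $q$ is at least $q^\tau$.

The distance from $q_i\omega_1$ to the corresponding numerator lies between $1/(2q_{i+1})$ and $1/q_{i+1}$, and convergents are best approximations. Hence (A5) holds for $B\ge6$. Moreover, there is $k=(q,k_2)$ with $|k_2|\le q$ such that $\delta:=k\cdot\omega$ satisfies

$$q^{-\tau}/6\le|\delta|\le q^{-\tau}.$$

In particular, $v_0\in\mathcal K$ if $L$ and $B$ are large.

*The perturbation.* Let $\gamma=\pm c_0q^{1-s}\delta^{-2}$ with $0<c_0\le1$. Then $|\gamma|\le Cq^{1+2\tau-s}\to0$. Define a function $W$ on the circle by

$$W\big(\phi+\gamma(1-\cos\phi)\big)=\sin\phi+\tfrac\gamma2\sin^2\phi .$$

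Its derivatives of each order are bounded uniformly in $n$, and $W'(\phi+\gamma(1-\cos\phi))=\cos\phi$. Let $v_1$ be the field (20) with

$$H_1=H_0-\gamma\delta^2q^{-2}\chi(qy)\,W(k\cdot\theta).$$

The coefficient has absolute value $c_0q^{-s-1}$, and the perturbation is supported in a layer of volume $O(1/q)$. Hence

$$\|v_1-v_0\|_{C^j}\le Cc_0q^{j-s}\quad(j\le s),\qquad\|v_1-v_0\|_2^2\le Cc_0^2q^{-2s-1}\le Cc_0^2/n .$$

By (6), $\mathrm{TV}(v_0,v_1)\le\alpha$ if $c_0$ is small.

For $|y|\le1/q$, the equations of $v_1$ read

$$\dot\theta_1=\omega_1+y,\qquad\dot\theta_2=1,\qquad\dot y=\gamma\delta^2q^{-1}W'(k\cdot\theta).$$

Substitution shows that the map

$$\vartheta\mapsto\Big(\vartheta_1+\frac\gamma q(1-\cos k\cdot\vartheta),\ \ \vartheta_2,\ \ \frac{\gamma\delta}q\sin k\cdot\vartheta\Big)$$

sends solutions of $\dot\vartheta=\omega$ to solutions of these equations. It is therefore an invariant torus through $a$ with the same frequency $\omega$. It differs from the torus of $v_0$ by $O(q^{m+2\tau-s})=o(1)$ in $C^m$. So (A4) and (A6) persist, and $v_1\in\mathcal K$ for large $n$, provided $L$ and $B$ are large.

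Since $q$ is odd, $\sin k\cdot\theta_*=\pm1$. The new torus thus crosses the normal line $\theta=\theta_*$ at a height $y$ with

$$|y|=(1+o(1))\,c_0q^{-s}/|\delta|\asymp c_0r_n .$$

Choose the sign of $\gamma$ so that this point lies on the side of $\Gamma$, and take $t=cr_n$ with $c$ small compared with $c_0$. Then the point is interior to $\Gamma$. The curve of $v_1$ is dense in its torus, so it enters $\Gamma$, whereas $D(v_0,\Gamma)=cr_n$. The assertions about tests and estimators are the usual two-point consequences of the total variation bound.

(ii) Put $\rho=1/|k|$ and $k^\perp=(-k_2,k_1)$. Let $(\Theta_\rho,Y_\rho)$ be the tubular coordinates of the smoothed torus $S_\rho K$, defined as in Step 3 of Lemma 2. Their derivatives of orders $1,\dots,m-1$ are bounded, and those of any order $j\ge1$ are $O(\rho^{1-j})$. Define

$$w=c_0\rho^{s+2}\operatorname{curl}\big(\chi(Y_\rho/\rho)\,\sin(k\cdot\Theta_\rho)\,\nabla(k^\perp\cdot\Theta_\rho)\big).$$

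Then $\|w\|_{C^j}\le Cc_0\rho^{s-j}$ for $j\le s$, and $\|w\|_2\le Cc_0\rho^{s+1/2}$.

On the true torus $Y_\rho=O(\rho^m)$, so the cutoff equals $1$ there. With $\psi=\Theta_\rho\circ K$, pulling the potential back gives

$$g_w=c_0\rho^s\cos(k\cdot\psi)\det\psi'.$$

We have $\|\psi-\mathrm{id}\|_{C^j}\le C\rho^{m-j}$ for $j\le p+1$. Hence $g_w$ differs from $c_0\rho^s\cos k\cdot\theta$ by $O(\rho^{s+m-1-p})$ in $C^p$, and

$$u_w(\theta)=\frac{c_0\rho^s}{k\cdot\omega}\,\sin k\cdot\theta+O(\rho^{s+1}).$$

Apply Lemma 2(b) with $\rho$ in place of $h$. It gives a point $b$ with $|b-a|\le\rho^{s+1}$ whose forward curve under $v+w$ has closure within Hausdorff distance $\rho^{s+1}$ of $\mathcal T_w$. Put

$$\tilde v=(v+w)(\cdot+b-a).$$

For small $c_0$ and large $|k|$ this field belongs to $\mathcal V$. Its curve from $a$ is the translate by $a-b$ of the curve just found. Since $|k\cdot\omega|\le1$, the errors $O(\rho^{s+1})$ are negligible compared with the amplitude of $u_w$. So the curve gets to distance at least $c\rho^s/|k\cdot\omega|$ from $O_v$.

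Finally, $\|\tilde v-v\|_2\le Cc_0\rho^{s+1/2}+C\rho^{s+1}$. For $n\le\rho^{-2s-1}$, (6) gives $\mathrm{TV}(v,\tilde v)\le Cc_0+C\rho^{1/2}$. This is at most $\alpha$ for small $c_0$ and large $|k|$. □

## References

[1] Chang, X., Hu, Q. and Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

[2] Chen, Y., Matsubara, T. and Yaguchi, T. (2022). KAM theory meets statistical learning theory: Hamiltonian neural networks with non-zero training loss. *Proc. AAAI Conference on Artificial Intelligence* **36**. arXiv:2102.11923.

[3] Fox, A. M. and Meiss, J. D. (2016). Computing the conjugacy of invariant tori for volume-preserving maps. *SIAM J. Appl. Dyn. Syst.* **15** 557–579.

[4] González-Enríquez, A. and de la Llave, R. (2008). Analytic smoothing of geometric maps with applications to KAM theory. *J. Differential Equations* **245** 1243–1298.

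[5] Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32** 1781–1804.

[6] Khesin, B., Kuksin, S. and Peralta-Salas, D. (2014). KAM theory and the 3D Euler equation. *Adv. Math.* **267** 498–522.

[7] Koltchinskii, V. and Sakhanenko, L. (2009). Asymptotics of statistical estimators of integral curves. In *High Dimensional Probability V: The Luminy Volume. IMS Collections* **5** 326–337.

[8] Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing. *Ann. Statist.* **35** 1576–1607.

[9] Li, T. and Giessing, A. (2026). Statistical inference on gradient flows. arXiv:2606.01257.

[10] de la Llave, R., González, A., Jorba, À. and Villanueva, J. (2005). KAM theory without action-angle variables. *Nonlinearity* **18** 855–895.

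[11] Moser, J. (1962). On invariant curves of area-preserving mappings of an annulus. *Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II* 1–20.

[12] Narcowich, F. J. and Ward, J. D. (1994). Generalized Hermite interpolation via matrix-valued conditionally positive definite functions. *Math. Comp.* **63** 661–687.

[13] Oh, S. and Sakhanenko, L. (2026). Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854.

[14] Rüssmann, H. (1975). On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. In *Dynamical Systems, Theory and Applications. Lecture Notes in Physics* **38** 598–624. Springer, Berlin.

[15] Sakhanenko, L. (2011). A global optimal convergence rate in a model for the diffusion tensor imaging. *Theory Probab. Appl.* **55** 77–90.

[16] Salamon, D. A. (2004). The Kolmogorov–Arnold–Moser theorem. *Math. Phys. Electron. J.* **10**, Paper 3.

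[17] Zehnder, E. (1975). Generalized implicit function theorems with applications to some small divisor problems, I. *Comm. Pure Appl. Math.* **28** 91–140.
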